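# Logics of polyhedral reachability for pinching classes and for polyhedra in $\mathbb R^n$, $n\ge 3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In polyhedral semantics, modal formulas denote piecewise linear regions, and a reachability modality speaks about paths through these regions. Bezhanishvili, Bussi, Ciancia, Fernández-Duque and Gabelaia proved that their system $\mathsf{PLR}$ is complete for the class of all polyhedra. We extend this theorem to every class of compact polyhedra closed under stars, disjoint unions and identification of finitely many points. We also extend it to the members of such a class that lie in a fixed $\mathbb R^n$ with $n\ge3$. In each case it suffices to add to $\mathsf{PLR}$ the reachability-free laws of the polyhedra concerned. It follows that, for $n\ge3$, the reachability logic of all polyhedra in $\mathbb R^n$ is axiomatized over $\mathsf{PLR}$ by two explicit formulas. This logic has the finite model property and is ExpTime-complete. The condition $n\ge 3$ cannot be dropped.

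## 1 Introduction

Spatial modal logic reads formulas as regions of a space, with $\Box$ and $\Diamond$ standing for interior and closure. If arbitrary regions are allowed, this language sees little geometry: by the McKinsey–Tarski theorem, all Euclidean spaces of positive dimension have the logic $\mathsf{S4}$.

Polyhedral semantics admits only piecewise linear regions, and so sees more. The logic of all polyhedra is $\mathsf{Grz}$, and bounds on dimension correspond to bounded depth axioms [6]. The nerve criterion of [1] tells which logics arise from classes of polyhedra. Convex polyhedra are treated in [2], and the modally definable classes are characterized in [10].

Model checking of meshes [5] uses a further modality. The formula $\gamma(\alpha,\beta)$ says that a $\beta$-point can be reached along a path whose intermediate points satisfy $\alpha$. Bezhanishvili, Bussi, Ciancia, Fernández-Duque and Gabelaia [3] introduced the system $\mathsf{PLR}$ for this language, and proved it complete for finite posets and for polyhedra. Later work has treated general topological and metric spaces [11] and added invertible dynamics [4].

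The polyhedral completeness theorems of [3, 4] allow all polyhedra. A mesh, however, lies in $\mathbb R^3$, and it is often required that each edge borders at most two triangles. Such restrictions can produce laws of two kinds. Some are local: in $\mathbb R^3$, three solids with disjoint interiors cannot share a wall. Others are global: a planar polyhedron cannot be divided into finitely many connected regions in seven colours so that each region borders the six other colours. The first law is expressed with $\Box$ alone, while the second uses $\gamma$.

In this paper we show that, for a wide range of classes, all additional laws are of the first kind. Call a class of polyhedra a *pinching class* if it is closed under stars, disjoint unions and identification of finitely many points. Take such a class, or its members in a fixed $\mathbb R^n$ with $n\geq3$, and let $L$ be the set of $\gamma$-free formulas valid there. Our main result, Theorem 6.6, says that $\mathsf{PLR}+L$ is complete both for these polyhedra and for the finite posets validating $L$. The main theorem of [3] is the case of all polyhedra.

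We deduce explicit finite axiomatizations for polyhedra of dimension at most $d$ in $\mathbb R^n$, where $1\le d\le n$ and $n\ge3$. These cover tetrahedral and triangular meshes in $\mathbb R^3$, the latter also with at most two triangles per edge. We further find that the polyhedra of dimension at most $d$ in $\mathbb R^n$ have the same logic as all polyhedra of dimension at most $d$ exactly when $n\ge\max(3,d+1)$. General position alone gives the bound $2d+1$.

The proof has three stages. A filtration yields a finite graph of types. The $\gamma$-free axioms then realize each edge of this graph in a small star. Finally, we identify points of equal type, so that paths in the graph lift to paths in a polyhedron. This last step can be carried out inside $\mathbb R^n$ when $n\geq 3$.

The first stage adapts the use of the induction rule in [3], and goes back to the completeness proof for PDL [15]. Related transfer theorems for transitive closure modalities in Kripke semantics, including for locally tabular logics, appear in [12]. Quotients by types, and the freedom to connect regions in $\mathbb R^3$, are used for logics with connectedness predicates in [13, 14]. The undecidability results of [13] concern models whose domain is all of $\mathbb R^n$, whereas our domain is the polyhedron itself.

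Sections 2 and 3 fix the geometric and logical background. Section 4 introduces pinching, and Section 5 the axiom systems. Section 6 proves the main theorem, Section 7 derives the explicit axiomatizations and their complexity, and Section 8 concludes.

## 2 Posets and polyhedra

### 2.1 Finite posets

Let $(W,\preccurlyeq)$ be a finite poset and put ${\uparrow}w=\{v: w\preccurlyeq v\}$. The *level* of $w$ is the largest $j$ for which there is a chain $w_0\prec\dots\prec w_j=w$. A subset of $W$ is *connected* if it induces a connected subgraph of the comparability graph. A *p-morphism* is a map $f$ between posets with $f({\uparrow}w)={\uparrow}f(w)$ for all $w$.

### 2.2 Complexes and piecewise linear maps

A *complex* $K$ is a finite nonempty simplicial complex in some $\mathbb R^m$, ordered by the face relation $\preccurlyeq$. Its union $|K|$ is a *polyhedron*, and $K$ *triangulates* it. The relative interiors $\sigma^\circ$ of the simplices, called *cells*, partition $|K|$. The level of a simplex in $K$ is its dimension. A complex and its polyhedron are *pure* if all maximal simplices have the same dimension.

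We write PL for "piecewise linear" and use three standard facts [16, Chapter 2]:

- Two triangulations of a polyhedron have a common subdivision.
- Finitely many subpolyhedra of a polyhedron can be made subcomplexes of one triangulation.
- A PL map between triangulated polyhedra is simplicial for suitable subdivisions.

## 3 Language and semantics

Formulas are built from variables using $\neg,\wedge,\Box$ and the binary modality $\gamma$. We abbreviate $\Diamond\alpha=\neg\Box\neg\alpha$ and $[\pi]\alpha=\neg\gamma(\top,\neg\alpha)$.

In a topological space with a valuation, $\Box$ denotes interior. The formula $\gamma(\alpha,\beta)$ holds at $x$ if there is a continuous path $p$ on $[0,1]$ with $p(0)=x$, with $\alpha$ true on $p[(0,1)]$, and with $\beta$ true at $p(1)$. A *polyhedral model* is a polyhedron $|K|$ in which every variable denotes a union of cells of $K$. A *finite poset model* carries the topology of upsets and an arbitrary valuation.

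A formula is *valid* on a class $\mathcal D$ of polyhedra if it holds everywhere in every polyhedral model with $|K|\in\mathcal D$. We write $L(\mathcal D)$ for the set of $\gamma$-free formulas valid on $\mathcal D$.

Given a reflexive relation $R$, a *route* is a sequence $w_0,\dots,w_m$ with $m\ge2$ such that $w_0Rw_1$, $w_mRw_{m-1}$, and any two consecutive terms are related in at least one direction. It is an *$(\alpha,\beta)$-route* if $\alpha$ holds at $w_1,\dots,w_{m-1}$ and $\beta$ holds at $w_m$. In a poset, routes differ from the up-down paths of [3] only by redundant intermediate terms.

**Lemma 3.1** ([3, Section 3]).

1. *In a finite poset model, $\gamma(\alpha,\beta)$ holds at $w$ iff an $(\alpha,\beta)$-route starts at $w$.*
2. *In a polyhedral model on $K$, a formula holds at $x\in\sigma^\circ$ iff it holds at $\sigma$ in the poset $K$ with the corresponding valuation.*

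Thus $[\pi]\alpha$ says that $\alpha$ holds throughout the current connected component. Also, if $\alpha$ holds at $w$ and $\beta$ implies $\alpha$, then $\gamma(\alpha,\beta)$ says that $w$ is connected to a $\beta$-element within the set of $\alpha$-elements.

## 4 Pinching a polyhedron

We now introduce the operations from which our models will be assembled.

**Definition 4.1.** Let $K$ be a complex in $\mathbb R^m$ and $x\in|K|$. Let $\Delta$ be an $m$-simplex that has $x$ in its interior and meets only those simplices of $K$ that contain $x$. Then $|K|\cap\Delta$ is a *star* of $|K|$ with *centre* $x$, taken with respect to $K$. Its *pieces* are the convex sets $\tau^\circ\cap\Delta$ for $x\in\tau\in K$.

A *pinching* is a PL surjection $h:P\to P'$ between polyhedra such that $h(x)=h(y)$ for only finitely many pairs $x\ne y$. In particular, PL homeomorphisms are pinchings.

A *pinching class* is a class $\mathcal C$ of polyhedra closed under stars, unions of two disjoint members, and images under pinchings. We write $\mathcal C_n$ for its members contained in $\mathbb R^n$, and put $\mathcal C_\infty=\mathcal C$.

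The pieces partition the star. The closure of the piece $\tau^\circ\cap\Delta$ is $\tau\cap\Delta$, as one sees by joining any point of $\tau\cap\Delta$ to a point of the piece.

Once a pinching has been made simplicial, it maps cells homeomorphically onto cells. It then induces an isomorphism between the posets of simplices of positive dimension.

**Example 4.2.** The class of all polyhedra is a pinching class.

Call $(d,k)$ *allowed* if $1\le d<\infty$, $2\le k\le\infty$, and $k=\infty$ when $d=1$. For such a pair, let $\mathcal P(d,k)$ consist of the polyhedra of dimension at most $d$ in which every $(d-1)$-simplex is a face of at most $k$ simplices of dimension $d$. Since $k\ge2$, a complex satisfies this condition iff its subdivisions do. So the choice of triangulation is immaterial.

The condition passes to subpolyhedra and to disjoint unions. It passes to pinchings by the preceding remark, since $d-1\ge1$ whenever $k$ is finite. Hence $\mathcal P(d,k)$ is a pinching class. The three operations preserve purity in dimension $d$, so its pure $d$-dimensional members also form a pinching class.

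Every polyhedron in $\mathbb R^d$, $d\geq 2$, belongs to $\mathcal P(d,2)$, because a $(d-1)$-simplex has only two sides there.

To pinch without leaving $\mathbb R^n$, we need two lemmas. Write points as $(y',y_n)$, and let $H=\{y_n\le0\}$ and $E=\{y_n=0\}$.

**Lemma 4.3.** *Let $K$ be a complex in $\mathbb R^n$, $n\ge2$, and $x\in|K|$. There are a star with centre $x$, taken with respect to $K$, and a PL embedding of it into $H$, such that the image of every piece other than $\{x\}$ meets $E$.*

*Proof.* For each $\tau\in K$ with $x\in\tau\ne\{x\}$, choose $y_\tau\in\tau^\circ\setminus\{x\}$. After an isometry, $x=0$ and no $y_\tau$ lies on the negative $n$-th axis.

Let $\Delta$ have apex $e_n$ and, as its base, an $(n-1)$-simplex in $\{y_n=-1\}$ with barycentre $-e_n$. Take the base small enough to miss the rays from $0$ through the points $y_\tau$. Then shrink $\Delta$ about $0$ until it defines a star and contains no $y_\tau$. Each segment $(0,y_\tau]\subseteq\tau^\circ$ now leaves $\Delta$ through a facet other than the base.

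These facets lie in graphs of affine functions of $y'$. Let $g$ be the minimum of these functions. Then $y_n\le g(y')$ on $\Delta$, with equality on those facets. The map $(y',y_n)\mapsto(y',y_n-g(y'))$ is the required embedding. ∎

The next construction is an instance of the finger moves familiar from geometric topology.

**Lemma 4.4.** *Let $n\ge3$, and let $\sim$ be an equivalence relation on a finite set $Z\subseteq E$. There is a PL map $h:H\to\mathbb R^n$ such that, for $x\neq y$, we have $h(x)=h(y)$ iff $x,y\in Z$ and $x\sim y$.*

*Proof.* For each equivalence class $c$ in turn, choose a point $a_c\notin H$ outside all affine spans of at most three points from $Z$ and the earlier choices. This is possible because $n\ge3$.

If $z\in c$, $z'\in c'$ and $c\ne c'$, then $[z,a_c]$ and $[z',a_{c'}]$ are disjoint. Indeed, say $a_c$ was chosen later. A common point differs from $z$, since the second segment meets $E$ only in $z'$. It would therefore put $a_c$ in the affine span of $z,z',a_{c'}$.

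For small $\varepsilon>0$, the cubes $Q_z=\{y\in E:\|y-z\|_\infty\le\varepsilon\}$ are pairwise disjoint. Let $\Pi'_z$ be the pyramid with base $Q_z$ and apex $a_c$, where $z\in c$. Two such pyramids from the same class meet only in their apex. Each pyramid lies within $\varepsilon$ of its segment $[z,a_c]$. We may therefore fix $\varepsilon$ so small that pyramids from different classes are disjoint.

Identifying $E$ with $\mathbb R^{n-1}$, put
$$u(y')=\sum_{z\in Z}\max\bigl(0,\,1-\|y'-z\|_\infty/\varepsilon\bigr).$$
The PL homeomorphism $(y',y_n)\mapsto(y',y_n+u(y'))$ maps $H$ onto $H\cup\bigcup_z\Pi_z$, where $\Pi_z$ is the pyramid with base $Q_z$ and apex $z+e_n$. It sends $z$ to that apex. Follow it by the map that is the identity on $H$ and carries each $\Pi_z$ affinely onto $\Pi'_z$, fixing $Q_z$. The composite identifies exactly the equivalent points of $Z$. ∎

## 5 Logics of reachability

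**Definition 5.1.** The system $\mathsf{PLR}$ of [3] has the axiom schemes and rules of $\mathsf{S4}$, the scheme $\Box(\Box(\alpha\to\Box\alpha)\to\alpha)\to\Box\alpha$, and the following.

- **Axiom 1.** $\beta\vee(\alpha\wedge\gamma(\alpha,\beta))\to\Box(\alpha\to\gamma(\alpha,\beta))$.
- **Axiom 2.** $\Diamond(\alpha\wedge\gamma(\alpha,\beta))\to\gamma(\alpha,\beta)$.
- **Rule 1.** From $\alpha\to\alpha'$ and $\beta\to\beta'$ infer $\gamma(\alpha,\beta)\to\gamma(\alpha',\beta')$.
- **Rule 2.** From $\beta\to\Box(\alpha\to\beta)$ and $\alpha\wedge\Diamond(\alpha\wedge\beta)\to\beta$ infer $\gamma(\alpha,\beta)\to\Diamond(\alpha\wedge\beta)$.

For a set $L$ of formulas, $\mathsf{PLR}+L$ has as further axioms all substitution instances of members of $L$ in the full language.

**Proposition 5.2.** *$\mathsf{PLR}+L$ is sound for every finite poset validating $L$.*

*Proof.* By [3, Section 5], the axioms of $\mathsf{PLR}$ hold in every finite poset model, and its rules preserve truth throughout such a model. Validity on a poset is preserved by substitution. ∎

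We next define the axioms for dimension and branching. For $\theta$ not containing the variables $p_j$, put
$$\mathrm{up}^0(\theta)=\theta,\qquad \mathrm{up}^{j+1}(\theta)=\neg p_j\wedge\Diamond\bigl(\Box p_j\wedge \mathrm{up}^j(\theta)\bigr).$$
Let $\mathsf{Br}_{d,\infty}=\top$, and for finite $k$ let
$$\mathsf{Dim}_d=\neg\mathrm{up}^{d+1}(\top),\qquad
\mathsf{Br}_{d,k}=\neg\mathrm{up}^{d-1}\Bigl(\bigwedge_{i=0}^{k}\Diamond\Box\bigl(r_i\wedge\bigwedge_{j\le k,\ j\ne i}\neg r_j\bigr)\Bigr).$$
A *$(d,k)$-poset* is a finite poset in which all levels are at most $d$ and every element of level $d-1$ has at most $k$ strict successors.

**Lemma 5.3.** *Let $d\geq1$ and $k\geq2$. A finite poset validates $\mathsf{Dim}_d$ iff all its levels are at most $d$. It validates both $\mathsf{Dim}_d$ and $\mathsf{Br}_{d,k}$ iff it is a $(d,k)$-poset.*

*Proof.* By induction, $\mathrm{up}^j(\theta)$ is satisfiable at $w$ iff there is a chain $w=w_0\prec\dots\prec w_j$ with $\theta$ satisfiable at $w_j$. Indeed, $\neg p_j$ and $\Box p_j$ force a strict step. Conversely, a strict step to $v$ is witnessed by letting $p_j$ denote ${\uparrow}v$. This gives the first claim.

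The conjunction inside $\mathsf{Br}_{d,k}$ is satisfiable at $w$ iff ${\uparrow}w$ has at least $k+1$ maximal elements. Under $\mathsf{Dim}_d$, the strict successors of an element of level at least $d-1$ are all maximal. The second claim follows. ∎

The formula $\mathsf{Dim}_d$ is the usual axiom of depth at most $d+1$. We use **Segerberg's theorem** (see [8, Chapter 12]): in a normal extension of $\mathsf{S4}$ containing some $\mathsf{Dim}_d$, there are only finitely many inequivalent $\gamma$-free formulas in any finite set of variables. In particular, such a logic has the finite model property.

## 6 Polyhedral completeness

Throughout Sections 6.1 and 6.2, $\mathcal D$ is any class of polyhedra. Derivability and consistency refer to $\mathsf{PLR}+L(\mathcal D)$.

### 6.1 Filtration

A finite set $\Sigma$ of formulas is *adequate* if it is closed under subformulas and contains $\Box\neg(\alpha\wedge\gamma(\alpha,\beta))$ whenever it contains $\gamma(\alpha,\beta)$. Every formula belongs to an adequate set, since the second requirement creates no new subformulas of the form $\gamma(\alpha,\beta)$.

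Fix an adequate $\Sigma$. For $t\subseteq\Sigma$, let $\chi_t$ be the conjunction of the members of $t$ and the negations of the members of $\Sigma\setminus t$. Call $t$ a *type* if $\chi_t$ is consistent, and let $T$ be the set of types. For $X\subseteq T$ put $\chi_X=\bigvee_{t\in X}\chi_t$.

Write $s\rightsquigarrow t$ if $\chi_s\wedge\Diamond\chi_t$ is consistent. This relation is reflexive, and
$$s\rightsquigarrow t\ \text{ and }\ \Box\alpha\in s\quad\text{imply}\quad\alpha\in t. \tag{1}$$
When speaking of routes in $(T,\rightsquigarrow)$, we say that a formula holds at a type if it belongs to it.

**Lemma 6.1.** *For $\gamma(\alpha,\beta)\in\Sigma$ and $s\in T$, we have $\gamma(\alpha,\beta)\in s$ iff an $(\alpha,\beta)$-route starts at $s$.*

*Proof.* Write $\delta=\gamma(\alpha,\beta)$, and suppose $u\rightsquigarrow v$ with $\alpha\in v$. By Axiom 1, if $\beta\in u$ or $\alpha,\delta\in u$, then $\delta\in v$. By Axiom 2, if $\delta\in v$ then $\delta\in u$. These two facts carry $\delta$ backwards along any $(\alpha,\beta)$-route to its start.

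For the converse, let $Y$ be the set of types at which an $(\alpha,\beta)$-route starts, and put
$$X=\{t\in T:\beta\in t\}\cup\{t\in Y:\alpha\in t\}.$$
Suppose again that $u\rightsquigarrow v$ and $\alpha\in v$.

- If $u\in X$, then $v\in Y$, and hence $v\in X$. Use the route $v,v,u$ when $\beta\in u$, and otherwise prefix $v,v$ to a route from $u$.
- If $v\in X$, then $u\in Y$. Use the route $u,v,v$ when $\beta\in v$, and otherwise prefix $u$ to a route from $v$.

Since $\vdash\chi_T$ and $\Diamond$ distributes over disjunction, these statements give
$$\vdash\chi_X\to\Box(\alpha\to\chi_X),\qquad \vdash\Diamond(\alpha\wedge\chi_X)\to\chi_Y.$$
Also $\vdash\alpha\wedge\chi_Y\to\chi_X$, so Rule 2 yields $\vdash\gamma(\alpha,\chi_X)\to\Diamond(\alpha\wedge\chi_X)$. As $\vdash\beta\to\chi_X$, Rule 1 now gives $\vdash\delta\to\chi_Y$. Thus every type containing $\delta$ lies in $Y$. ∎

### 6.2 Labelled polyhedra

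**Definition 6.2.** A *labelling* of a polyhedron $P$ is a map $f:P\to T$ whose fibres $P_t=f^{-1}(t)$ are unions of cells of one triangulation, and which satisfies:

- **(L1)** if $P_s$ meets $\overline{P_t}$, then $s\rightsquigarrow t$;
- **(L2)** if $\Box\alpha\in\Sigma\setminus s$, then $P_s\subseteq\bigcup\{\overline{P_t}:\alpha\notin t\}$.

It is *full* if, whenever $s\rightsquigarrow t$, every path component of $P_s$ meets $\overline{P_t}$, and the closure of every path component of $P_t$ meets $P_s$.

A disjoint union of labelled polyhedra is labelled. A labelling also descends along any pinching $h$ that identifies only points with equal labels. Indeed, the new fibres $h(P_t)$ are unions of cells once $h$ is made simplicial. By compactness, their closures are the sets $h(\overline{P_t})$, and this gives (L1) and (L2).

**Lemma 6.3.** *Let $f$ be a full labelling of $P$, and let a variable hold at $x$ iff it belongs to $f(x)$. Then each $\theta\in\Sigma$ holds at $x$ iff $\theta\in f(x)$.*

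*Proof.* We use induction on $\theta$. The Boolean cases are immediate. The case of $\Box$ follows from (L1) and (1) in one direction, and from (L2) in the other. Let $\theta=\gamma(\alpha,\beta)$.

If $\theta$ holds at $x$, Lemma 3.1 gives an $(\alpha,\beta)$-route of simplices from the cell of $x$. By (L1) and the induction hypothesis, their labels form an $(\alpha,\beta)$-route of types. So $\theta\in f(x)$ by Lemma 6.1.

Conversely, let $\theta\in f(x)$, and take an $(\alpha,\beta)$-route $f(x),t_1,\dots,t_m$. Then $t_1,t_1,\dots,t_m$ is one too, so $\alpha,\theta\in t_1$. By (1), $\Box\neg(\alpha\wedge\theta)\notin f(x)$. By (L2), $x\in\overline{P_u}$ for some type $u$ containing $\alpha$ and $\theta$.

If a point lies in the closure of a union $C$ of cells, some segment from that point lies in $C$, apart from possibly the point itself. We may thus start a path at $x$ that immediately enters $P_u$. Take an $(\alpha,\beta)$-route $u=u_0,\dots,u_l$, and suppose the path has arrived in $P_{u_i}$. Fullness lets us continue as follows.

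- If $u_{i+1}\rightsquigarrow u_i$, travel within $P_{u_i}$ up to an endpoint in $P_{u_{i+1}}$.
- Otherwise $u_i\rightsquigarrow u_{i+1}$. Travel within $P_{u_i}$ to a point of $\overline{P_{u_{i+1}}}$, and then enter $P_{u_{i+1}}$ along a segment.

The last step is of the first kind. Hence all intermediate points have labels among $u_0,\dots,u_{l-1}$, which contain $\alpha$. The endpoint has label $u_l$, which contains $\beta$. By the induction hypothesis, the path witnesses $\theta$. ∎

The axioms $L(\mathcal D)$ supply labelled stars.

**Lemma 6.4.** *If $s\rightsquigarrow t$, there are a complex $K$ with $|K|\in\mathcal D$ and a point $x\in|K|$ with the following property. Every star $B$ with centre $x$, taken with respect to $K$, has a labelling that is constant on pieces and satisfies $x\in B_s\cap\overline{B_t}$.*

*Proof.* Take a variable $q_u$ for each $u\in T$. Let $\xi$ be the conjunction of:

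- the formula saying that exactly one $q_u$ holds;
- $q_u\to\neg\Diamond q_v$, whenever $u\rightsquigarrow v$ fails;
- $q_u\to\Diamond\bigvee\{q_v:\alpha\notin v\}$, whenever $\Box\alpha\in\Sigma\setminus u$.

Substituting $\chi_u$ for each $q_u$ turns $\xi$, and hence $\Box\xi$, into a theorem. If $\neg(\Box\xi\wedge q_s\wedge\Diamond q_t)$ belonged to $L(\mathcal D)$, the same substitution would show $\chi_s\wedge\Diamond\chi_t$ to be inconsistent. So $\Box\xi\wedge q_s\wedge\Diamond q_t$ holds at a point $x$ of a model on some $K$ with $|K|\in\mathcal D$.

By Lemma 3.1, $\xi$ holds at every simplex $\tau$ containing $x$. Label the piece $\tau^\circ\cap\Delta$ by the unique $u$ such that $q_u$ holds at $\tau$. The fibres are unions of cells of any triangulation of $B$ in which all the sets $\tau\cap\Delta$ are subcomplexes.

The piece of $\tau$ lies in the closure of the piece of $\tau'$ if $\tau\preccurlyeq\tau'$, and misses that closure otherwise. Therefore the second and third groups of conjuncts give (L1) and (L2). Finally, $q_s\wedge\Diamond q_t$ gives $x\in B_s\cap\overline{B_t}$. ∎

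### 6.3 Assembling the stars

**Proposition 6.5.** *Let $\mathcal C$ be a pinching class and $3\le n\le\infty$. Every formula $\varphi$ consistent with $\mathsf{PLR}+L(\mathcal C_n)$ is satisfied in a polyhedral model on a member of $\mathcal C_n$.*

*Proof.* Put $\mathcal D=\mathcal C_n$. If $\Sigma$ is adequate and contains $\varphi$, then some type contains $\varphi$. By Lemma 6.3, it suffices to find such a $\Sigma$ and a member of $\mathcal C_n$ with a surjective full labelling.

*Case $n=\infty$.* Take any adequate $\Sigma$ containing $\varphi$. For each pair $s\rightsquigarrow t$, take a labelled star from Lemma 6.4. Place disjoint affine copies of these stars in the hyperplane $E$ of a sufficiently large $\mathbb R^m$. Mark one point in each piece, and use Lemma 4.4 to identify the marked points with equal labels.

The result is a labelled polyhedron $P\in\mathcal C$. Each fibre is a union of path-connected sets with a common point, so it is path-connected. Moreover, $P_s$ meets $\overline{P_t}$ whenever $s\rightsquigarrow t$. Hence the labelling is full, and it is surjective because $\rightsquigarrow$ is reflexive.

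*Case $n<\infty$.* Now the centre of a star may be an interior point of that star in $\mathbb R^n$, and so unavailable for pinching. We refine the types so that centres need not be pinched.

Start with an adequate $\Sigma_0$ containing $\varphi$, and let $\Gamma$ be its closure under $\neg,\wedge,\Box$. We have $\mathsf{Dim}_n\in L(\mathcal C_n)$. By Segerberg's theorem, applied with the members of $\Sigma_0$ in place of variables, $\Gamma$ has finitely many members $\alpha_1,\dots,\alpha_r$ up to provable equivalence. Let $\Sigma$ consist of $\Sigma_0$ and all subformulas of $\Box\alpha_1,\dots,\Box\alpha_r$. Then $\Sigma$ is adequate and $\Sigma\subseteq\Gamma$.

For each type $t$, some $\alpha_i$ is equivalent to $\neg\chi_t$, so $t$ is the only type omitting $\alpha_i$. If $s\rightsquigarrow t$, then $\Box\alpha_i\notin s$ by (1). Thus (L2) shows that every labelled polyhedron $P$ satisfies
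$$s\rightsquigarrow t\quad\text{implies}\quad P_s\subseteq\overline{P_t}. \tag{2}$$

It follows that $\rightsquigarrow$ is a partial order. To see this, given $s$, use Lemma 6.4 to choose $P$ with $P_s\ne\varnothing$. If $s\rightsquigarrow t\rightsquigarrow u$, then $P_s\subseteq\overline{P_u}$, so $s\rightsquigarrow u$ by (L1). If $s\rightsquigarrow t$ and $s\neq t$, every cell of $P_s$ lies in the boundary of a cell of $P_t$. Hence $\dim P_s<\dim P_t$, which excludes $t\rightsquigarrow s$.

For each minimal type $s$, apply Lemma 6.4 to $s\rightsquigarrow s$, and choose the star and its embedding into $H$ by Lemma 4.3. Make the images disjoint by translations parallel to $E$. In the image of every piece that is not just a centre, mark a point of $E$. Use Lemma 4.4 to identify the marked points with equal labels. This gives a labelled polyhedron $P\in\mathcal C$ inside $\mathbb R^n$.

Every type lies above a minimal one, so the labelling is surjective by (2). The first requirement of fullness also follows from (2). The second is trivial for $s=t$, so let $s\rightsquigarrow t$ with $s\ne t$. Then $t$ is not minimal and labels no centre. All pieces labelled $t$ therefore contain marked points, and $P_t$ is path-connected. By (2), its closure contains the nonempty set $P_s$. ∎

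We can now state the main theorem.

**Theorem 6.6.** *Let $\mathcal C$ be a pinching class, let $3\le n\le\infty$, and put $L=L(\mathcal C_n)$. For every formula $\varphi$, the following are equivalent:*

1. *$\mathsf{PLR}+L\vdash\varphi$;*
2. *$\varphi$ is valid on every finite poset that validates $L$;*
3. *$\varphi$ is valid on $\mathcal C_n$.*

*Proof.* Proposition 5.2 shows that 1 implies 2. By Lemma 3.1, every triangulation of a member of $\mathcal C_n$ validates $L$ as a poset, and the same lemma then shows that 2 implies 3. Proposition 6.5, applied to $\neg\varphi$, shows that 3 implies 1. ∎

For the class of all polyhedra and $n=\infty$, we have $L=\mathsf{Grz}$ by [1, 6], and we recover the main theorem of [3].

The next proposition shows that the hypothesis $n\ge3$ is necessary. It also shows that PL homeomorphisms cannot replace pinchings in Definition 4.1, as witnessed by the class of disjoint unions of arcs. Its proof uses the familiar reason why $K_7$ has no finite planar emulator (see [9] for this notion).

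**Proposition 6.7.** *Let $\mathcal D$ be a class of polyhedra that embed in the plane, at least one of them of positive dimension. Then $\mathsf{PLR}+L(\mathcal D)$ is incomplete for $\mathcal D$.*

*Proof.* Let $\kappa$ be the formula
$$[\pi]\Bigl(\text{exactly one of }c_1,\dots,c_7\ \wedge\ \bigwedge_{i\ne j}\bigl(c_i\to\gamma(c_i\vee c_j,c_j)\bigr)\Bigr).$$
Suppose $\kappa$ holds at a simplex of $K$, where $|K|\in\mathcal D$. The comparability graph of $K$ is the 1-skeleton of the barycentric subdivision, so it is planar. In the component of that simplex, contract each maximal connected set of one colour. Every resulting vertex has neighbours of six different colours. This is impossible, since a finite simple planar graph has a vertex of degree at most five. So $\neg\kappa$ is valid on $\mathcal D$.

The poset with one root and two maximal elements validates $L(\mathcal D)$. Indeed, cut a maximal cell of positive dimension by a hyperplane, and send the cut to the root and the two sides to the maximal elements. This map is open and continuous on an open subset, so refutations of $\gamma$-free formulas pull back along it.

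Now let $W$ have maximal elements $m_1,\dots,m_7$ and, for each $i<j$, a minimal element $w_{ij}$ below $m_i$ and $m_j$. Each ${\uparrow}w$ validates $L(\mathcal D)$, so $W$ does too. Giving $m_i$ and $w_{ij}$ the colour $c_i$ makes $\kappa$ true. By Proposition 5.2, $\neg\kappa$ is not derivable. ∎

## 7 Completeness in fixed dimension

To obtain explicit axioms from Theorem 6.6, it remains to compute a $\gamma$-free logic. In this section $(d,k)$ is allowed, $\max(3,d)\le n\le\infty$, and $k=2$ if $n=d$. By Example 4.2, the last condition excludes no polyhedra. We use iterated cones, in the spirit of the geometric realizations in [2].

**Lemma 7.1.** *Let $n$ be finite, let $w$ be an element of a $(d,k)$-poset, and let $0\le j\le\mathrm{level}(w)$. Then ${\uparrow}w$ is a p-morphic image of a pure $(d-j)$-dimensional complex in $\mathbb R^{n-j}$ in which every simplex of codimension one lies in at most $k$ maximal simplices.*

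*Proof.* We use downward induction on $j$. If $w$ is maximal, take a $(d-j)$-simplex with its faces and the constant map. This covers $j=d$.

Otherwise $j<d$. Let $v_1,\dots,v_r$ be the strict successors of $w$. They have level at least $j+1$, so the induction hypothesis gives complexes $K_i$ in $\mathbb R^{n-j-1}$ and p-morphisms $f_i$ onto ${\uparrow}v_i$.

Form the cone with apex $a$ over the disjoint union of the $K_i$. Send $a$ to $w$. For $\rho\in K_i$, send both $\rho$ and the cone over $\rho$ to $f_i(\rho)$. This is a p-morphism onto ${\uparrow}w$, and the cone is pure of dimension $d-j$.

A simplex of codimension one in the base lies in one maximal simplex. If $d-j\ge2$, the remaining simplices of codimension one are cones over such simplices of the $K_i$, and they inherit the bound $k$. If $d-j=1$, only $a$ remains. It lies in $r$ edges, and $r\le k$ because $w$ has level $d-1$.

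If $n-j\ge2$, disjoint translates of the $K_i$ fit in a hyperplane of $\mathbb R^{n-j}$, and we take $a$ outside it. If $n-j=1$, then $n=d$ and $k=2$. The cone then has at most two edges and fits in a line. ∎

**Theorem 7.2.** *Let $(d,k)$ be allowed and $\max(3,d)\le n\le\infty$, with $k=2$ if $n=d$. For every formula $\varphi$, the following are equivalent:*

1. *$\mathsf{PLR}+\mathsf{Dim}_d+\mathsf{Br}_{d,k}\vdash\varphi$;*
2. *$\varphi$ is valid on all $(d,k)$-posets;*
3. *$\varphi$ is valid on $\mathcal P(d,k)_n$;*
4. *$\varphi$ is valid on the pure $d$-dimensional members of $\mathcal P(d,k)_n$.*

*Proof.* By Proposition 5.2 and Lemma 5.3, 1 implies 2. Triangulations of members of $\mathcal P(d,k)$ are $(d,k)$-posets, so 2 implies 3 by Lemma 3.1. Clearly 3 implies 4.

Let $\mathcal D$ be the class in 4, and let $L_0=\mathsf{Grz}+\mathsf{Dim}_d+\mathsf{Br}_{d,k}$ in the $\gamma$-free language. By Segerberg's theorem, a $\gamma$-free formula outside $L_0$ fails at an element $w$ of a finite frame for $L_0$. Finite frames for $\mathsf{Grz}$ are posets, so this frame is a $(d,k)$-poset by Lemma 5.3. Apply Lemma 7.1 with $j=0$, using ambient dimension $d+2$ if $n=\infty$. The refutation pulls back to a member of $\mathcal D$.

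Hence $L(\mathcal D)\subseteq L_0$. By Example 4.2 and Theorem 6.6, 4 implies 1. ∎

**Corollary 7.3.**

1. *For finite $n\ge3$, the reachability logic of all polyhedra in $\mathbb R^n$ is $\mathsf{PLR}+\mathsf{Dim}_n+\mathsf{Br}_{n,2}$.*
2. *For $d\ge1$, the reachability logic of all polyhedra of dimension at most $d$ is $\mathsf{PLR}+\mathsf{Dim}_d$. It is also the logic of those that lie in $\mathbb R^n$ iff $n\ge\max(3,d+1)$.*

*Proof.* Everything except the last "only if" is an instance of Theorem 7.2. For $n\le2$, the formula $\neg\kappa$ of Proposition 6.7 is valid on the polyhedra in $\mathbb R^n$, but it fails on the $(d,\infty)$-poset $W$ used there. For $n\le d$, the formula $\mathsf{Br}_{d,2}$ is valid on the polyhedra in $\mathbb R^n$. It fails on the $(d,\infty)$-poset obtained by putting three maximal elements above a chain of $d$ elements. ∎

Finally, we determine the complexity of these logics. The upper bound uses Pratt's elimination method (see [7, Chapter 6]).

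**Proposition 7.4.** *For each allowed $(d,k)$, the logic $\mathsf{PLR}+\mathsf{Dim}_d+\mathsf{Br}_{d,k}$ is ExpTime-complete.*

*Proof.* By Theorem 7.2, it suffices to consider satisfiability on $(d,k)$-posets.

*Upper bound.* Given $\varphi$, take the instances of Axioms 1 and 2 for its subformulas $\gamma(\alpha,\beta)$. Let $\Sigma$ be the set of subformulas of $\varphi$ and of these instances. Call $t\subseteq\Sigma$ *coherent* if it respects the Boolean connectives, contains the instances, and contains $\alpha$ whenever it contains $\Box\alpha$.

Let $U$ consist of the triples $(t,j,X)$ where $t$ is coherent, $0\le j\le d$, and $X$ is a set of at most $k$ coherent sets. If $k=\infty$, require $X=\varnothing$. Put $(t,j,X)\prec(t',j',X')$ when:

- $j<j'$, and every formula $\Box\alpha$ in $t$ is in $t'$;
- if $k<\infty$ and $j=d-1$, then $t'\in X$ and $X'=\varnothing$.

Then $U$ has exponential size, and all its nonempty subposets are $(d,k)$-posets.

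Read the first coordinate as the set of true formulas. Repeatedly delete any element at which a false $\Box\alpha$ has no witness, or a true $\gamma(\alpha,\beta)$ has no route, among the remaining elements. This takes time polynomial in $|U|$. In what remains, truth agrees with membership by induction on formulas. Here the axiom instances carry $\gamma(\alpha,\beta)$ backwards along routes, as in Lemma 6.1.

Conversely, take a model on a $(d,k)$-poset. Send $w$ to $(t_w,\mathrm{level}(w),X_w)$, where $t_w$ is the set of members of $\Sigma$ true at $w$. Let $X_w=\{t_v:w\prec v\}$ if $k<\infty$ and $w$ has level $d-1$, and $X_w=\varnothing$ otherwise. This map is monotone, so it preserves witnesses and routes, and no element of its image is ever deleted. Thus $\varphi$ is satisfiable iff it belongs to the first coordinate of a surviving triple.

*Lower bound.* It is ExpTime-hard to decide whether a formula $\xi$ of the modal logic $\mathsf K$ is true everywhere in some Kripke model, equivalently in some finite one [17]. Write $\langle r\rangle$ for the diamond of $\mathsf K$. Take variables $c_i$ for $i\in\mathbb Z_3$ and $q_\alpha$ for the subformulas $\alpha$ of $\xi$. Apply $[\pi]$ to the conjunction of:

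- $q_\xi$, and the formula saying that exactly one $c_i$ holds;
- $q_{\neg\alpha}\leftrightarrow\neg q_\alpha$ and $q_{\alpha\wedge\beta}\leftrightarrow q_\alpha\wedge q_\beta$;
- $c_i\wedge q_\alpha\to\neg\gamma(c_i,c_i\wedge\neg q_\alpha)$;
- $c_i\to\bigl(q_{\langle r\rangle\alpha}\leftrightarrow\gamma(c_i\vee(c_{i+1}\wedge q_\alpha),\,c_{i+1}\wedge q_\alpha)\bigr)$.

Suppose the result holds in a component of a finite poset model. Take as worlds the maximal connected sets of one colour. Each $q_\alpha$ is constant on each world. Let a world of colour $i$ see a world of colour $i+1$ when they contain comparable elements. By induction, $q_\alpha$ records the truth of $\alpha$, so $\xi$ holds everywhere.

Conversely, let $\xi$ hold throughout a finite Kripke model on $(V,R)$. Form the graph on $V\times\mathbb Z_3$ with an edge joining $(v,i)$ to $(v',i+1)$ whenever $vRv'$. Give $(v,i)$ and each such edge the colour $c_i$ and the variables $q_\alpha$ with $v\models\alpha$. The poset of vertices and edges satisfies our formula. Its levels are at most one, so it is a $(d,k)$-poset for every allowed pair. ∎

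## 8 Conclusions

For a pinching class, and for its part in any $\mathbb R^n$ with $n\ge3$, axiomatizing reachability reduces to axiomatizing the basic modal logic. In particular, the logic of all polyhedra in $\mathbb R^3$ is $\mathsf{PLR}+\mathsf{Dim}_3+\mathsf{Br}_{3,2}$. That of triangular meshes in $\mathbb R^3$ with at most two triangles per edge is $\mathsf{PLR}+\mathsf{Dim}_2+\mathsf{Br}_{2,2}$.

Two questions suggest themselves. Closure under pinching is only a sufficient condition, and one may ask for an exact description of the logics $L$ for which $\mathsf{PLR}+L$ is polyhedrally complete. Also, Proposition 6.7 shows that polyhedra in the line need further axioms involving $\gamma$. We do not know whether finitely many suffice.
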